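# Network Design with Arbitrary Connectivity Requirements on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**The network design problem with connectivity requirements (NDC) asks for a cheapest network containing a prescribed number of edge-disjoint paths between each pair of nodes. On series-parallel graphs, exact polynomial methods have been known only for special requirement matrices. We (1) give a polynomial-time algorithm on these graphs for every requirement matrix and arbitrary bounds on edge replication; (2) prove that the average of two designs on such a graph can be rounded, without bias, while preserving all the connectivity they have in common; and (3) show that the directed formulation of Magnanti and Raghavan is not exact on these graphs, and that on general graphs it depends on the choice of root, contrary to their conjecture. The first result cannot extend to treewidth three unless P = NP.**

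**Keywords:** network design; survivability; generalized Steiner problem; series-parallel graphs; integral convexity; directed formulations

## 1. INTRODUCTION

The users of a communication network rarely need equal protection against failures. A general design model therefore gives every pair of nodes its own requirement.

**Network Design Problem with Connectivity Requirements (NDC):** The data are an undirected graph $G=(N,E)$, integer costs $c_e\ge0$, integer bounds $b_e\ge0$, and integer requirements $r_{uv}\ge0$. Choose $z_e\le b_e$ copies of each edge $e$, at minimum total cost, so that every pair $u,v$ is joined by $r_{uv}$ edge-disjoint paths.

Magnanti and Raghavan [13] sought one modeling approach for all requirement matrices. They distinguished *unitary* problems, whose requirements force all required nodes into one component, from *nonunitary* problems, and gave directed formulations for both. They also observed that directing strengthens the model only when some requirement equals one. In particular, it does nothing about larger odd requirements.

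Many of the exact results they survey concern *series-parallel* graphs, by which we mean graphs with no $K_4$ minor. Table 1 lists the principal cases solved on these graphs. A problem has *node types* if $r_{uv}=\min\{r_u,r_v\}$.

TABLE 1. Polynomial cases on series-parallel graphs.

| Requirements | Source |
|---|---|
| Node types in $\{0,1\}$ | Wald and Colbourn [17] |
| Node types in $\{0,2\}$ | Winter [18]; polytopes in [1, 14] |
| All node types equal to $k$ | Didi Biha and Mahjoub [4] |
| Node types in $\{0,k\}$, $k$ even | Didi Biha and Mahjoub [5] |
| Even node types | Kerivin and Mahjoub [12] |
| Node types in $\{0,1,2\}$ | Raghavan [15]; see also [3] |
| Any matrix with entries in $\{0,1\}$ | Bateni, Hajiaghayi, and Marx [2] |
| Any matrix | This article |

The closest result is that of [2] for the Steiner forest problem. It answered a question that Richey and Parker [16] had raised more than twenty years earlier. Ordinary dynamic programming fails for that problem, because exponentially many assignments of node pairs to the two nodes of a separator must be considered. General treewidth methods, such as those of [7] for node connectivity, take the sum of all requirements as an additional parameter.

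To our knowledge, no exact polynomial algorithm was known on series-parallel graphs even for matrices with entries in $\{0,1,2\}$. For unrestricted matrices, the available guarantee was Jain's factor of two [11]. We settle the general case.

**Theorem 1.1.** *On series-parallel graphs, the NDC problem can be solved in time polynomial in the binary length of the input. So can the separation problem for the convex hull of its feasible designs.*

The Steiner forest problem is already NP-hard on graphs of treewidth three [2, 8]. Theorem 1.1 therefore completes the classification of the NDC problem by treewidth.

The proof rests on a structural result. A *design* is a vector $z\in\mathbb Z_+^E$, and $\lambda_z(u,v)$ denotes the edge-connectivity that it provides between $u$ and $v$.

**Theorem 1.2.** *Let $z^1,z^2$ be designs on a series-parallel graph, and let $x=(z^1+z^2)/2$. There is a random design $z$ with mean $x$ such that, in every outcome, $\lfloor x\rfloor\le z\le\lceil x\rceil$ and*

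$$\lambda_z(u,v)\ge\min\{\lambda_{z^1}(u,v),\lambda_{z^2}(u,v)\}\quad\text{for all }u,v.$$

The rounding behind Theorem 1.2 shows that neighboring vertices of the design polytope can route their requirements differently in only a few ways. Dynamic programming can therefore improve a given design, even though it does not apply directly to the original problem. We treat disconnected parts of a design by extending the minimum cut idea of [2].

Section 2 gives two examples concerning the directed formulation. Section 3 introduces certificates of connectivity, and Section 4 proves Theorem 1.2. Section 5 describes neighboring designs, and Section 6 presents the algorithm. Section 7 lists some open questions.

### 1.1. Notation

A *demand* is a pair $d=\{u,v\}$ with $r_d\ge1$. A design is *feasible* if it meets every demand. We write $z(C)=\sum_{e\in C}z_e$, and $\oplus$ denotes symmetric difference. A *cut* is the possibly empty set of edges leaving a node set. It is convenient to allow integer bounds $l\le z\le b$ with $l\ge0$, and costs of either sign.

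## 2. TWO LIMITATIONS OF DIRECTING

For a unitary problem with requirements at most two, the directed relaxation (4) of [13] has the following form. It seeks arc capacities $y\ge0$, with $y_{ij}+y_{ji}\le x_{ij}\le b_{ij}$, that separately support

- a unit flow in each direction between every pair of requirement two, and
- a unit flow from a chosen root to every required node.

Magnanti and Raghavan conjectured that its projection onto $x$ is independent of the root.

**Proposition 2.1.** *The directed relaxation is not exact on series-parallel graphs. On general graphs, its projection can depend on the root.*

**Proof.** Take edges $pq$, $pv_i$, and $v_iq$ for $i=1,2,3$, with respective costs $2,1,2$ and all bounds equal to two. Let $r_{pv_i}=2$ and $r_{pq}=1$, with root $p$. The capacities

$$y_{pv_i}=1,\qquad y_{v_ip}=\tfrac23,\qquad y_{v_iq}=y_{qp}=\tfrac13$$

are feasible and cost $23/3$. An integer design costs $\sum_i\deg(v_i)+\sum_i z_{v_iq}+2z_{pq}$, and every $v_i$ has degree at least two. The last two terms total at least two unless $q$ is attached by a single edge $v_iq$. In that case $\deg(v_i)\ge3$. Thus every feasible design costs at least eight.

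For the second claim, take a complete graph on $\{a,a',t,w\}$ and attach a triangle $t,t',t''$, with all bounds equal to one. Set $r_{aa'}=r_{tt'}=2$ and all other requirements to one. Put capacity $1/2$ on the arcs

$$(t,a),\ (t,a'),\ (a,w),\ (a',w),\ (w,t),\ (a,a'),\ (a',a),$$

and on all six arcs of the attached triangle. This is feasible for root $t$. For example, half of the flow from $a$ to $a'$ travels directly and half travels through $w$ and $t$. The resulting $x$ has total value $7/2$ on the complete graph.

With root $a$, each of the sets $\{a\}$, $\{a'\}$, $\{w\}$, and $\{t,t',t''\}$ needs entering capacity one, so that total must be at least four. Both roots belong to pairs of requirement two, as the selection procedure of [13] prescribes. ∎

## 3. CERTIFICATES OF CONNECTIVITY

A *2-tree* is built from one edge by repeatedly joining a new node to both ends of an existing edge. Every simple series-parallel graph can be completed to a 2-tree in polynomial time [17]. We fix the added edges at zero. Parallel edges can first be subdivided, with one half of each fixed at a large capacity and zero cost. From now on, $G$ is a 2-tree.

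We regard a triangle $\Delta$ as a set of three edges. The incidence graph $\Gamma$ between edges and triangles is a tree. The triangles form a basis of the cycle space, so an edge set is a cut exactly when it meets every triangle in an even number of edges.

For each pair $d$, fix a path between its ends. Let $\pi_d(C)\in\mathbb F_2$ be the parity of the number of edges of $C$ on that path. A cut $B$ separates $d$ exactly when $\pi_d(B)=1$.

A *half-cut at $\Delta$* is an edge set that meets $\Delta$ an odd number of times and every other triangle an even number of times. Two rules follow directly.

- **(H1)** Given half-cuts $C_\Delta$ at the triangles containing $e$, the set $\{e\}\oplus\bigoplus_{\Delta\ni e}C_\Delta$ is a cut. Omitting the term for one triangle gives a half-cut at that triangle.
- **(H2)** Two half-cuts $C,C'$ at the same triangle differ by a cut. Hence $\pi_d(C)\ne\pi_d(C')$ implies $z(C)+z(C')\ge\lambda_z(d)$.

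We can grow a half-cut from $\Delta$ in $\Gamma$. Choose one edge of $\Delta$, then one further edge in each other triangle containing that edge, and continue. We call the result a *simple* half-cut. Every half-cut contains a simple one at the same triangle. The part of a simple half-cut below any of its triangles is a simple half-cut at that triangle.

Given a design $z$ and integers $m_\Delta\ge0$, define the *load* of an edge as

$$\Lambda_e=z_e+\sum_{\Delta\ni e}m_\Delta .$$

We call $m$ a *certificate* for $z$ if $\Lambda_e\ge2m_\Delta$ whenever $e\in\Delta$. Let $m_\Delta(z)$ denote the minimum of $z(C)$ over all half-cuts at $\Delta$.

**Lemma 3.1.** *The vector $m(z)$ is a certificate for $z$, and every certificate $m$ satisfies $m\le m(z)$. For every certificate, every cut $B$, and every $e\in B$, we have $z(B)\ge\Lambda_e$.*

**Proof.** Rule (H1) gives $m_\Delta(z)\le z_e+\sum_{\Delta'\ni e,\,\Delta'\ne\Delta}m_{\Delta'}(z)$, which is the certificate condition.

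Let $m$ be any certificate, and let $C$ be a simple half-cut at $\Delta$ with first edge $e$. Induction on $|C|$ gives $z(C)\ge\Lambda_e-m_\Delta\ge m_\Delta$. Finally, a cut containing $e$ contains disjoint simple half-cuts growing away from $e$, one at each triangle containing $e$. Its capacity is therefore at least $\Lambda_e$. ∎

We will also use the following identity. For any cut $B$ and any labels $\tau_\Delta\in\mathbb F_2$,

$$\sum_{e\in B}\Big(\pi_d(e)+\sum_{\Delta\ni e}\tau_\Delta\Big)=\pi_d(B),\tag{1}$$

because every label occurs an even number of times.

## 4. AVERAGING TWO DESIGNS

Fix $z^1$ and $z^2$. We will round their average together with a certificate.

We work with pairs $a=(a^1,a^2)$ of nonnegative integers, and call $|a|=a^1+a^2$ the *weight* of $a$. Put $Z_e=(z^1_e,z^2_e)$.

### 4.1. Assigning Pairs to Triangles

We assign pairs $M_\Delta$ roughly in order of increasing weight, as in a shortest path computation. The *offer* of an edge $e$ to a triangle $\Delta\ni e$ is

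$$I(e,\Delta)=Z_e+\sum_{\Delta'\ni e,\ \Delta'\ne\Delta}M_{\Delta'}.$$

It is *available* once all pairs in this sum have been assigned.

**Assignment Procedure.** For $k=0,1,2,\ldots$, perform the following stage.

1. While an unassigned triangle has an available offer of weight at most $2k$, assign it that offer. Call these triangles *plain*.
2. Repeat the following operations until neither applies. Call the triangles assigned in this step *late*.
   - If an unassigned triangle has an available offer of weight at most $2k+1$, assign it that offer.
   - Suppose $|M_\Delta|=2k+1$ and $M_\Delta^\theta\ge k+1$, where $\theta\in\{1,2\}$. If $\Delta$ has an available offer $I$ with $|I|\le2k+2$ and $I^\theta\le k$, *reset* $M_\Delta$ to $(k,k)$.

The *level* of a triangle is the stage in which it is assigned. Because $\Gamma$ is a tree, some unassigned triangle has an available offer as long as any remain. Thus every triangle is eventually assigned.

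**Lemma 4.1.** *At termination, a triangle $\Delta$ of level $k$ has the following properties.*

1. *If it is plain, then $|M_\Delta|=2k$. If it is late, then $M_\Delta=(k,k)$ or $|M_\Delta|=2k+1$.*
2. *If it is late, every offer to it of weight $2k$ equals $(k,k)$.*
3. *Every offer to it has weight at least $|M_\Delta|$.*

**Proof.** When stage $k$ begins, all available offers to unassigned triangles have weight at least $2k$, and these offers never change again. Any other offer to such a triangle contains a pair of level at least $k$. By induction on the operations, all these offers and pairs have weight at least $2k$.

Suppose $\Delta$ is unassigned after Step 1. An offer of weight $2k$ to $\Delta$ must contain a late pair of level $k$, since otherwise Step 1 would have used it. The offer then equals that pair, which by induction is $(k,k)$. This proves the first two statements.

The third could fail only if $|M_\Delta|=2k+1$ and some offer equals $(k,k)$. That offer would have caused a reset. ∎

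**Lemma 4.2.** *There are half-cuts $C^1_\Delta,C^2_\Delta$ at each triangle such that $z^\theta(C^\theta_\Delta)\le M^\theta_\Delta$ for both $\theta$, with the following property. Suppose both designs give a pair $d$ connectivity at least $2k$. If $\Delta$ has level below $k$, or is plain of level $k$, then*

$$\pi_d(C^1_\Delta)=\pi_d(C^2_\Delta).$$

**Proof.** We maintain these half-cuts throughout the procedure. By (H1), each available offer $I$ has two associated half-cuts, with respective capacities at most $I^1$ and $I^2$. Their parities agree if they agree for every triangle contributing to the offer. This handles all assignments.

Consider a reset at level $j$, caused by an offer $I$ and an index $\theta$. Use the offer's half-cut for $\theta$, and keep the old half-cut for the other index. Both capacities are at most $j$.

If $j<k$, the two old half-cuts have a common parity, and so do the two half-cuts of the offer. Should these parities differ, (H2) applied to both designs would give

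$$4k\le|M_\Delta|+|I|\le4j+3,$$

which is impossible. ∎

### 4.2. Rounding

For a pair $a$, let $\langle a\rangle^\theta$ be $|a|/2$, rounded up if $a^\theta$ is the larger entry and rounded down otherwise. Then

$$a^\theta\ge j\ \text{ and }\ |a|\ge2j-1\quad\Longrightarrow\quad\langle a\rangle^\theta\ge j.\tag{2}$$

Each edge and each triangle receives a fair coin with values in $\{1,2\}$, denoted $\theta_e$ or $\theta_\Delta$. We set $m_\Delta=\langle M_\Delta\rangle^{\theta_\Delta}$ and obtain $z_e$ by rounding $|Z_e|/2$. To specify the joint distribution at an edge $e$, put

$$L_e=Z_e+\sum_{\Delta\ni e}M_\Delta,\qquad k_e=\lfloor|L_e|/4\rfloor .$$

By Lemma 4.1(3), every triangle containing $e$ has level at most $k_e$. Call such a triangle *critical at $e$* if $|M_\Delta|=2k_e+1$. Let $Y_e$ be $L_e$ with the critical terms removed.

Give the coin $\theta_e$ to all critical triangles and all triangles of even weight at $e$. Match the remaining terms of odd weight, possibly including $Z_e$, two by two. Within each matched couple, a new fair coin decides which term is rounded up and which is rounded down. If one term is left over, round it in the same direction as $\langle Y_e\rangle^{\theta_e}$. For a triangle of odd weight, the direction of rounding determines its coin.

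All triangles of level $k_e$ at $e$ now have coin $\theta_e$, and

$$\Lambda_e=\langle Y_e\rangle^{\theta_e}+\sum_{\Delta\text{ critical at }e}\langle M_\Delta\rangle^{\theta_e}.\tag{3}$$

We make one exception, which we need in Section 5. Call $e$ *exceptional* if $k_e=0$ and it has three critical triangles with the same pair. All its other terms are then zero. At such an edge we use four equally likely cases. In the first, all three triangles are rounded down. In each of the others, a different one of them is rounded down and the other two are rounded up.

Choose the fair coin $\theta_e$ so that $L_e^{\theta_e}=0$ in the first case, and give it to the remaining triangles at $e$. At an exceptional edge, therefore, either $\Lambda_e=2$, or all coins agree and $\Lambda_e=L_e^{\theta_e}=0$.

Every triangle's coin is fair in each of these local distributions. Since $\Gamma$ is a tree, we can combine them by sampling outward from one edge. The result satisfies $\mathbb E z=x$, $\lfloor x\rfloor\le z\le\lceil x\rceil$, and $\mathbb E m_\Delta=|M_\Delta|/2$.

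**Lemma 4.3.** *In every outcome:*

1. *$\Lambda_e\ge2k_e$ for every edge $e$.*
2. *Let $e$ be nonexceptional, and let $\Delta\ni e$ be late of level $k=k_e$. If $I(e,\Delta)^{\theta_e}\ge k+1$, then $\Lambda_e-m_\Delta\ge k+1$.*
3. *The vector $m$ is a certificate for $z$.*

**Proof.** At exceptional edges, the conditions in the first and third statements are clear. Let $e$ be nonexceptional, and write $k=k_e$ and $\theta=\theta_e$.

If $e$ has no critical triangle, then $|Y_e|\ge4k$. If it has one, then $|Y_e|\ge2k+1$ by Lemma 4.1(3). Each critical triangle contributes at least $k$ to (3). This proves the first statement.

For the second, write $I=I(e,\Delta)$. Lemma 4.1 gives $|I|\ge2k+1$. Let $h$ be the number of critical triangles at $e$ other than $\Delta$, and let $J$ be $I$ with their pairs removed. Either $\Delta$ is critical or $M_\Delta=(k,k)$. In both cases, (3) shows that $\Lambda_e-m_\Delta$ equals $\langle J\rangle^\theta$ plus the contributions of those $h$ triangles.

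If $h=0$, apply (2). If one of those triangles is rounded up, or if $hk>k$, we are done. Otherwise they contribute exactly $k$, and their $\theta$-entries total at most $k$. Then $J^\theta\ge1$, and (2) supplies the remaining unit.

Finally, the certificate condition follows from the first statement unless $m_\Delta=k+1$. In that case $\Delta$ is critical, $M^\theta_\Delta\ge k+1$, and $|I(e,\Delta)|\le2k+2$. This offer was available at the end of stage $k$ and caused no reset. Hence $I(e,\Delta)^\theta\ge k+1$, and the second statement gives $\Lambda_e\ge2k+2$. ∎

**Proof of Theorem 1.2.** Suppose both designs give a pair $d$ connectivity at least $r\ge1$, but in some outcome a cut $B$ separating $d$ has $z(B)<r$. Put $k=\lfloor r/2\rfloor$. By Lemmas 3.1 and 4.3, every $e\in B$ satisfies $2k_e\le\Lambda_e<r$. Thus every triangle meeting $B$ has level at most $k$.

Apply (1) with $\tau_\Delta=\pi_d(C_\Delta^{\theta_\Delta})$. Some $e\in B$ satisfies

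$$\pi_d(e)+\sum_{\Delta\ni e}\tau_\Delta=1.\tag{4}$$

First suppose that no triangle at $e$ is late of level $k$. By Lemma 4.2, the labels in (4) do not depend on the coins. Rule (H1) then gives a cut separating $d$ for each index, so $L_e^1,L_e^2\ge r$. It follows that $k_e=k$, and hence that $e$ has no critical triangle. Equation (3) gives $\Lambda_e\ge r$, a contradiction.

Now suppose that some $\Delta\ni e$ is late of level $k$. Then $k_e=k$ and $r=2k+1$. All triangles of level $k$ at $e$ have the coin $\theta=\theta_e$. This also holds if $e$ is exceptional, because then $\Lambda_e=0$. The other labels do not depend on the coins, so (4) and (H1) give $L_e^\theta\ge2k+1$. In particular, $e$ is not exceptional.

Because $2m_\Delta\le\Lambda_e\le2k$, we have $m_\Delta=k$ and $M^\theta_\Delta\le k$. Therefore $I(e,\Delta)^\theta\ge k+1$. Lemma 4.3(2) gives $\Lambda_e\ge2k+1$, again a contradiction. ∎

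Let $P(l,b)$ be the convex hull of the feasible designs with $l\le z\le b$. The next property is called *integral convexity* by Favati and Tardella [6].

**Corollary 4.4.** *If $x\in P(l,b)$, then $x\in P(\lfloor x\rfloor,\lceil x\rceil)$.*

**Proof.** Among distributions on these designs with mean $x$, choose one minimizing $\mathbb E\|z\|_2^2$. If two designs in its support differed by at least two in some coordinate, we could replace equal masses of them by the distribution of Theorem 1.2. This would strictly reduce the objective. Each coordinate therefore takes at most two consecutive values. ∎

## 5. NEIGHBORING DESIGNS

Call distinct feasible designs $z,z'$ *neighbors* if every distribution with mean $(z+z')/2$, on feasible designs lying coordinatewise between them, is supported on $\{z,z'\}$. The following is a standard sign-compatible decomposition argument, of the kind associated with Graver's test sets [9].

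**Lemma 5.1.** *If $z,z^*$ are feasible and $cz^*<cz$, some neighbor $z'$ of $z$ lies between them and satisfies*

$$cz-cz'\ge(cz-cz^*)/\|z^*-z\|_1 .$$

**Proof.** The design $z$ is a vertex of the convex hull of the feasible designs between $z$ and $z^*$. On each edge of this polytope at $z$, take the nearest other feasible design $z_i$. It is a neighbor of $z$, since a distribution whose mean lies on a face is supported on that face.

Write $z^*-z=\sum_i\gamma_i(z_i-z)$ with $\gamma\ge0$. The differences are nonzero integer vectors in one orthant, so $\sum_i\gamma_i\le\|z^*-z\|_1$. One of the $z_i$ gives the stated improvement. ∎

For the rest of this section, $z$ and $z'$ are neighbors, $m=m(z)$, $m'=m(z')$, and $\Lambda'$ is the load of $(z',m')$.

**Lemma 5.2.** *The following statements hold.*

1. *$\|z-z'\|_\infty\le1$ and $\|m-m'\|_\infty\le1$.*
2. *If $m_\Delta+m'_\Delta\le r_d-2$, all minimum half-cuts at $\Delta$, for either design, have the same parity $\pi_d$.*
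3. *If $\Lambda'_e\le1$, at most two triangles containing $e$ have $m_\Delta=1$.*

**Proof.** Apply Section 4 to $z^1=z$ and $z^2=z'$. The rounded design is $z$ or $z'$, each with probability $1/2$. By Lemma 3.1, its certificate is at most $m$ or $m'$, respectively. By Lemma 4.2, the mean of this certificate is at least $(m+m')/2$. Equality must hold throughout. Thus $M_\Delta=(m_\Delta,m'_\Delta)$, and the only outcomes are $(z,m)$ and $(z',m')$. Each coordinate is obtained by rounding a fixed number, which proves the first statement.

Under the second hypothesis, $\Delta$ has level below $\lfloor r_d/2\rfloor$. The half-cuts of Lemma 4.2 are then minimum and have equal parity. Also $2m_\Delta<r_d$ and $2m'_\Delta<r_d$, so (H2) extends this equality to all minimum half-cuts.

Finally, $\Lambda'_e\le1$ implies $k_e=0$ and $m'_\Delta=0$ for all $\Delta\ni e$. Three triangles with $m_\Delta=1$ would make $e$ exceptional. They would then never be rounded up together, contradicting the outcome $(z,m)$. ∎

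We now record how the parities change from $z$ to $z'$. Fix minimum half-cuts $C_\Delta$ for $z$, and define

$$\varepsilon_e(d)=\pi_d(e)+\sum_{\Delta\ni e}\pi_d(C_\Delta),\qquad D(j)=\{d:\ r_d\ge2,\ r_d>j\}.$$

These quantities do not depend on $z'$. Let $C'_\Delta$ be a minimum half-cut for $z'$. Define

$$\eta_\Delta(d)=\pi_d(C_\Delta)+\pi_d(C'_\Delta)\quad\text{for }d\in D(2m'_\Delta),$$

and set $\eta_\Delta(d)=0$ otherwise. By (H2), the choice of $C'_\Delta$ is immaterial.

**Lemma 5.3.** *The vectors $\eta_\Delta$ have the following properties.*

1. *For every edge $e$, we have $\varepsilon_e+\sum_{\Delta\ni e}\eta_\Delta=0$ on $D(\Lambda'_e)$.*
2. *At most three triangles containing $e$ have $\eta_\Delta$ nonzero on $D(\Lambda'_e)$.*
3. *For every $\Delta$ there is a path $Q$ in $\Gamma$, starting at $\Delta$ and possibly trivial, such that $\eta_\Delta=\sum_{e\in Q\cap E}\varepsilon_e$ on $D(2m'_\Delta)$.*

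**Proof.** The cut $\{e\}\oplus\bigoplus_{\Delta\ni e}C'_\Delta$ has $z'$-capacity at most $\Lambda'_e$. It separates no demand in $D(\Lambda'_e)$, which proves the first statement.

A triangle counted in the second statement has $m_\Delta+m'_\Delta\ge\max\{1,\Lambda'_e\}$, by Lemma 5.2(2). If $\Lambda'_e\le1$, apply Lemma 5.2(3). Otherwise each such triangle has $m'_\Delta\ge\lfloor\Lambda'_e/2\rfloor$. These values total at most $\Lambda'_e$, so there are at most three of them.

For the third statement, let $j=m'_\Delta$, and take a simple half-cut $C$ at $\Delta$ with $z'(C)=j$. The part of $C$ below any of its triangles has capacity at most $j$. By (H2), on $D(2j)$ it has the same parities as a minimum half-cut for $z'$ at that triangle. Hence, if a triangle $\Delta'$ of $C$ has child edge $e$,

$$\eta_{\Delta'}=\varepsilon_e+\sum_{\Delta''\ni e,\ \Delta''\ne\Delta'}\eta_{\Delta''}\quad\text{on }D(2j).\tag{5}$$

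Call a triangle *heavy* if its values in $m$ and $m'$ total at least $\max\{1,2j\}$. By Lemma 5.2(2), $\eta$ vanishes on $D(2j)$ at all other triangles. In particular, we may assume that $\Delta$ is heavy.

If $\Delta'$ is heavy, at most one triangle on the right of (5) is heavy. For $j\ge1$, each heavy triangle has $m'$-value at least $j$, so two would give $z'(C)\ge2j$. For $j=0$, we have $\Lambda'_e=0$, and Lemma 5.2(3) applies. Following the heavy triangles down from $\Delta$ gives $Q$. ∎

A path from $\Delta$ in a tree is determined by its other end. Thus, from $z$ alone, we can compute a list $\mathcal L_\Delta$ of $O(|N|)$ candidates that contains $(m'_\Delta,\eta_\Delta)$ for every neighbor $z'$.

## 6. THE ALGORITHM

Lemma 5.3 controls all requirements of at least two. Unit requirements matter only through the connected components of a design, and we treat these first.

### 6.1. Subproblems

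Root $\Gamma$ at an edge. Each triangle then has a *base* (its parent edge), an *apex* (its third node), and two child edges. For an edge $a$, let $G_a$ consist of $a$ and its descendant edges. The ends of $a$ are the *poles* of $G_a$, and its other nodes are *inner*.

Suppose $a=pw$ is a child of a triangle with apex $w$, and let $a'$ be its sibling. Let $f_a$ fix the nodes of $G_a$, send the inner nodes of $G_{a'}$ to $w$, and send all remaining nodes to $p$.

The instance $\mathcal I_a(\rho)$ has graph $G_a$, with the given costs and bounds. Its demands are the images under $f_a$ of the demands having an inner node of $G_a$ as an end, together with a requirement $\rho$ between the poles. Let $W_a(\rho)$ be its optimal value, possibly infinite. We use only values $\rho$ in the set $R$ consisting of zero and the given requirements.

Forming these instances inside $\mathcal I_a(\rho)$, for proper descendants of $a$, gives the same instances as forming them in the original problem. We can therefore work upward through $\Gamma$. It suffices to solve one instance, assuming that we know optimal solutions of the subproblems at all proper descendants of its root edge.

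We make one adjustment to that instance. If its root edge is $pq$, add a node $o$ without demands and two edges of cost zero, $op$ fixed at one and $oq$ fixed at zero. Use $op$ as the new root. The ends of the root edge are now connected in every design.

### 6.2. Detached Branches

Let $\Delta$ have base $st$ and apex $v$. Its *branch* is $H_\Delta=G_{sv}\cup G_{tv}$. Let $U_\Delta$ be the set of nodes of the branch other than $s$ and $t$. Define $g(u)=t$ for the inner nodes of $G_{tv}$, and $g(u)=s$ for the other nodes of $U_\Delta$. A demand is *internal* to $\Delta$ if both its ends lie in $U_\Delta$.

Let $F_\Delta(\rho)$ be the minimum cost of a design on $H_\Delta$, within the bounds, such that

1. $v$ is connected to neither $s$ nor $t$;
2. each demand $d$ with exactly one end $u$ in $U_\Delta$ has $\lambda(u,g(u))\ge r_d$; and
3. all internal demands are met after adding $\rho$ copies of $st$.

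**Lemma 6.1.** *Given the solved subproblems, we can compute $F_\Delta(\rho)$, and a design attaining it when it is finite, in polynomial time.*

**Proof.** Direct $sv$ and $tv$ toward $v$. Recursively, for a triangle with base $p\to q$ and apex $w$, direct its children as $p\to w\to q$. Consider zero-one labelings with $\sigma_s=\sigma_t=0$ and $\sigma_v=1$ that are nondecreasing along these arcs. Call an edge *severed* if its ends have different labels.

Every design satisfying condition 1 is zero on the severed edges of some such labeling. Indeed, if the ends of a base lie in different components, so do the ends of one of its children. We sever that child and continue downward.

Call an edge $a$ of the branch *exposed* if it is not severed but the base above it is. Deleting the severed edges from $H_\Delta+st$ leaves two connected graphs, one for each label. Their blocks are the edge $st$ and the graphs $G_a$ for exposed $a$. A node with the same label as $G_a$ reaches that block through its image under $f_a$. Two nodes with the same label are $r$-edge-connected exactly when their images in every block coincide or are $r$-edge-connected there.

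The labeling must therefore satisfy the following conditions.

- The ends of each internal demand, and of each edge with $l_e>0$, have equal labels.
- Each end $u$ in condition 2 has label zero.
- A demand larger than $\rho$ between inner nodes of $G_{sv}$ and $G_{tv}$ has label one.

For such a labeling, each exposed edge $a$ contributes $W_a(\rho_a)$. Here $\rho_a$ is the largest requirement passing through $G_a$ without ending at one of its inner nodes, or zero if there is none. These subproblems have already been solved.

To express this contribution, suppose $a=pw$ lies below the base $p\to q$. Consider the demands with no inner end in $G_a$ and with exactly one end, $u_d$, among $w$ and the inner nodes of $G_{wq}$. We have $\sigma_w\le\sigma_{u_d}\le\sigma_q$. Thus $a$ is exposed exactly when $\sigma_q-\sigma_w=1$, and it is exposed and traversed by $d$ exactly when $\sigma_q-\sigma_{u_d}=1$. If $0=\rho_0<\rho_1<\cdots$ lists zero and the requirements of these demands, the contribution is

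$$W_a(0)(\sigma_q-\sigma_w)+\sum_{i\ge1}\big(W_a(\rho_i)-W_a(\rho_{i-1})\big)\Big(\sigma_q-\min_{d:\,r_d\ge\rho_i}\sigma_{u_d}\Big).$$

The coefficients in the sum are nonnegative. We can replace each minimum by a variable bounded above by its arguments. At the first infinite value of $W_a$, we instead require the corresponding label differences to vanish and omit that term and the later ones. The case $a=wq$ is symmetric.

We obtain a linear program over $[0,1]$ whose constraints only compare two variables or fix a variable at zero or one. It is totally unimodular, so it has an integral optimum whenever it is feasible. ∎

### 6.3. The Improvement Step

Let $z$ be the current feasible design. A *plan* first selects a set of *kept* triangles that is closed under taking ancestors. These triangles and the root edge form a 2-tree $G_0$. A triangle is *detached* if it is not kept but its base lies in $G_0$. The plan then specifies

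- an integer $y_e\in[l_e,b_e]$ for each edge of $G_0$, and
- a pair $(\mu_\Delta,\eta_\Delta)\in\mathcal L_\Delta$ for each kept triangle.

For a detached triangle, with notation as in Section 6.2, let $K_\Delta$ be the set of edges of $G_{tv}$ incident to $v$. Set $\mu_\Delta=0$. Set $\eta_\Delta(d)=0$ for its internal demands, and $\eta_\Delta(d)=\pi_d(C_\Delta)+\pi_d(K_\Delta)$ for all others.

For $e$ in $G_0$, let $\Lambda_e=y_e+\sum_{\Delta\ni e}\mu_\Delta$. Let $\kappa_e$ be the connectivity between the ends of $e$ under $y$, and let $t_e$ be the same connectivity within $G_e\cap G_0$. Put $t_\Delta=0$ for detached triangles. We have $\kappa_e=t_e$ at the root. For a kept triangle $\Delta$ with base $e$ and children $a,a'$,

$$t_\Delta=\min\{t_a,t_{a'}\},\qquad \kappa_a=t_a+\min\{t_{a'},\kappa_e-t_\Delta\},\tag{6}$$

where the first equation defines $t_\Delta$. Moreover, $t_e$ equals $y_e$ plus the sum of $t_\Delta$ over the triangles with base $e$.

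A plan is *valid* if the following conditions hold at every edge $e$ of $G_0$.

- **(P1)** We have $\kappa_e\ge1$, and $\Lambda_e\ge2\mu_\Delta$ for all $\Delta\ni e$.
- **(P2)** We have $\varepsilon_e(d)+\sum_{\Delta\ni e}\eta_\Delta(d)=0$ for all $d\in D(\Lambda_e)$, except possibly for demands internal to a detached triangle with base $e$.
- **(P3)** At most three triangles containing $e$ have $\eta_\Delta$ nonzero on $D(\Lambda_e)$.
- **(P4)** At $e$ and its triangles, $y$ and $\mu$ differ from $z$ and $m(z)$ by at most one. The values $t$ and $\kappa$ differ by at most $|E|$ from the corresponding values for $z$ on the whole graph.

The *design of the plan* uses $y$ on $G_0$. On a detached branch with base $e$, it uses a design attaining $F_\Delta(\rho)$, where $\rho$ is the largest element of $R$ not exceeding $\kappa_e$. The plan has infinite cost if some such design does not exist.

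**Lemma 6.2.** *The design of a valid plan is feasible. For every neighbor $z'$ of $z$ within the bounds, some valid plan costs at most $cz'$.*

**Proof.** Demands internal to detached triangles are met, because $G_0$ supplies the required $\rho$ paths between the ends of each base.

For any other demand $d$, replace each end $u$ in a detached set $U_\Delta$ by $g(u)$. By condition 2 of Section 6.2 and transitivity of edge-connectivity, it suffices to meet the resulting demand in $G_0$. If $r_d=1$, this follows from (P1).

Otherwise, let $B$ be a cut of $G_0$ separating the resulting pair. Adding $K_\Delta$ for every detached triangle with base in $B$ gives a cut of $G$ separating $d$. As in (1), the kept triangles cancel, and

$$\sum_{e\in B}\Big(\varepsilon_e(d)+\sum_{\Delta\ni e}\eta_\Delta(d)\Big)=1.$$

By (P2), some $e\in B$ has $\Lambda_e\ge r_d$. Lemma 3.1, applied in $G_0$, gives $y(B)\ge r_d$.

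Now let $z'$ be a neighbor. Working downward, keep a triangle when $z'$ connects its apex to its base, and detach it otherwise. Use $y=z'$ on $G_0$, and use the pairs $(m'_\Delta,\eta_\Delta)$ of Section 5 on the kept triangles.

A detached branch carries no path between $s$ and $t$. Hence $y$ connects $G_0$, and its values $t$ and $\kappa$ agree with those of $z'$. An internal demand that needs edges outside the branch has all its paths passing between $s$ and $t$, so its requirement is at most $\kappa_{st}$. The restriction of $z'$ to the branch therefore satisfies the three conditions defining $F_\Delta(\rho)$. Thus the plan costs at most $cz'$.

For a detached triangle, let $A\subseteq U_\Delta$ be the component of $v$ in $z'$. The edges of $G_{tv}$ leaving $A$ form a half-cut at $\Delta$ of capacity zero, so $m'_\Delta=0$. This half-cut differs from $K_\Delta$ by the cut around those inner nodes of $G_{tv}$ that lie in $A$. Any demand separated by that cut has both ends in $A$ and is therefore internal.

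The prescribed $\eta_\Delta$ consequently agrees with the vector of Section 5 on all noninternal demands in $D(0)$, and it is zero on internal demands. Conditions (P1)–(P4) now follow from Lemmas 3.1, 5.2, and 5.3. ∎

**Lemma 6.3.** *A cheapest valid plan can be found in polynomial time.*

**Proof.** We use dynamic programming on $\Gamma$. The state of a triangle records whether it is kept or detached, the values $\mu_\Delta,\eta_\Delta,t_\Delta$, and the value $\kappa$ of its base. The lists $\mathcal L_\Delta$ and condition (P4) leave polynomially many states. For each state we compute the least cost on the branch. Lemma 6.1 handles detached states. For a kept state, we combine the two child edges using (6).

At an edge $e$, given the state of its parent triangle if there is one, enumerate $y_e,\Lambda_e,t_e$, and $\kappa_e$. Also enumerate the at most three triangles in (P3) and their states. Restrict every other triangle at $e$ to states whose $\eta$ vanishes on $D(\Lambda_e)$.

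The left side of (P2) is now known. Each demand for which it is nonzero either forces one specified child triangle to be detached or rules out the enumeration. Conditions (P1) and (P4) restrict the child triangles individually.

The children then interact only through the two sums $\sum\mu_\Delta$ and $\sum t_\Delta$. By (P4), their partial sums take polynomially many values, so we can process the children one at a time. ∎

**Proposition 6.4.** *On a series-parallel graph, we can minimize any integer linear objective over the feasible designs with $l\le z\le b$ in time polynomial in the input length and $\|b-l\|_1$.*

**Proof.** Solve the $O(|E||R|)$ subproblems from the bottom up, and then the original instance. In each, start from $z=b$. If this design is infeasible, so is the instance. Otherwise replace $z$ by the design of a cheapest valid plan for as long as the cost decreases.

By Lemmas 5.1 and 6.2, each step removes at least a $1/\|b-l\|_1$ fraction of the remaining optimality gap. Since costs are integral, the number of steps is polynomial in the stated quantities. ∎

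When each edge may be used at most once, Proposition 6.4 already gives a polynomial algorithm.

### 6.4. Large Requirements and Bounds

We use two results from Grötschel, Lovász, and Schrijver [10, Chapters 4 and 6]. They apply to polytopes with integer vertices of known encoding length. First, polynomial-time linear optimization implies polynomial-time separation. Second, if a rational ball inside the polytope is given, a polynomial-time membership test suffices to find an optimal vertex in polynomial time.

**Proof of Theorem 1.1.** We may assume that $b$ is feasible. Edges of negative cost can be fixed at their upper bounds, so we may also assume that $c\ge0$.

By Corollary 4.4, a point $x$ with $l\le x\le b$ belongs to $P(l,b)$ exactly when it belongs to $P(\lfloor x\rfloor,\lceil x\rceil)$. Proposition 6.4 optimizes over the latter polytope in polynomial time. The first cited result therefore gives a membership test for $P(l,b)$.

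Put $P^+=P(l,b)+[0,2]^E$. This polytope has integer vertices and contains the unit ball centered at $b+\mathbf 1$. Adding capacity preserves feasibility, so $x\in P^+$ exactly when $x\le b+2\cdot\mathbf 1$ and $\min\{x,b\}\in P(l,b)$, where the minimum is taken coordinatewise.

The second cited result finds an optimal vertex $x$ of $P^+$. Then $\min\{x,b\}$ is an optimal design. A final application of the first result gives separation. ∎

## 7. CONCLUDING REMARKS

On series-parallel graphs, the complexity of edge-connectivity network design does not depend on the form of the requirement matrix. Odd requirements, nonunitary structure, and bounds on replication can all be handled together. The common reason is that two designs can be averaged without losing any connectivity they share.

Our algorithm has a high-degree polynomial running time, and we have not tried to make it practical. It separates over the integer hull but does not provide a polynomial-size extended formulation. Whether such a formulation exists for arbitrary matrices on series-parallel graphs remains open, and Proposition 2.1 shows that the existing directed model is not one. We have also not addressed node-connectivity requirements, or the second conjecture of [13], which concerns the roots in its Steiner forest formulation.
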